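\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\def\bE{\mathbb{E}}
\def\bsigma{\boldsymbol{\sigma}}
\def\balpha{\boldsymbol{\alpha}}
\def\bbeta{\boldsymbol{\beta}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{First Departures and the Leading Front\\ in a Long Series of M/M/s Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine when the first unit of information leaves a long series of $N$ initially empty exponential multi-server queues with Poisson input of constant rate. All stages have the same total capacity. The number of servers may depend on the stage, provided that it is bounded, its square has a limiting average, and its smallest value $s$ has positive frequency. For $s\ge2$, the first departure precedes the mean total service time by asymptotically $\sqrt{(1-1/s)\log N}$ standard deviations of that time. After a centering and scaling that do not depend on the input rate, the earliest departures converge to a Poisson process, so the first has a Gumbel limit. They are followed by a deterministic front, given by a self-similar solution of a viscous Hamilton--Jacobi equation. For $s=1$, the lead is only $O(1)$ standard deviations. The main tool is a monotonicity property of the transient distribution, which yields an asymptotically exact closure at the front.
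\end{abstract}

\section{Introduction}

Long series of queues are basic models of transport in production lines and communication systems. With exponential service times they are also zero-range processes, whose behavior on large scales is governed by first-order conservation laws (e.g., \cite{rez,bfl}). Daneshvar, Barnard, Hauck, and Timofeyev \cite{dbht} use such a series to describe a computer processor. In their model, a stage slows down when its content falls below a throttling threshold, and the threshold plays the role of the number of servers. They approximate the means and variances with the negative binomial closure of \cite{ro}. Their simulations show a front that moves into the empty processor at a speed that appears to depend only on the average threshold.

In this paper, we ask when this processor produces its \emph{first} output. A conservation law cannot locate this time beyond the leading order, because the density vanishes at the tip of the front. The answer depends on a competition between two effects. Units can overtake each other, so many of them compete to be first. However, a unit has to wait when it finds all servers busy, and this removes most units from the competition.

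The two extreme cases are well understood. With single servers there is no overtaking, and the first unit simply needs the sum of its service times. Any fixed number of departures occur within $O(\sqrt N)$ of the mean of this sum, with the limit found by Glynn and Whitt \cite{gw} and related to random matrices in \cite{bar} (see \cite{sep} for later departures). With infinitely many servers the units are independent and the output is a Poisson process \cite{box}. The question then belongs to the classical theory of extremes (see \cite{gmo,tl} for recent work on independent particles injected over time). Among interacting systems, the leading particle of the asymmetric exclusion process stays on the diffusive scale \cite{tw}. That of the symmetric exclusion process advances on the scale $\sqrt{t\log t}$ \cite{arr} and has a Gumbel limit, which Conroy and Sethuraman \cite{cs} prove using the strong Rayleigh property. Bounds for interacting diffusions appear in \cite{bao}. These methods do not cover a finite number $s\ge2$ of servers, and we are not aware of a result that locates the first departure beyond the leading order in that case.

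The contribution of this paper is a limit law for that case. We assume a constant input rate, an empty initial state, and bounded thresholds that satisfy the averaging condition \eqref{ass} below. Let $s$ be the smallest threshold, let $m_N$ and $V_N$ be the mean and variance of the total service time of one unit, and let $T_N$ be the first departure time from stage $N$. For $s\ge2$ we prove that
\[
\Pr\Big[T_N>m_N-L_N\sqrt{V_N}+z\,\frac{\sqrt{V_N}}{L_N}\Big]\to\exp(-e^z),
\]
where $L_N$ is defined in \eqref{LN}, does not depend on the input rate, and satisfies
\begin{equation}\label{Lexp}
L_N^2=\Big(1-\frac1s\Big)\log N-\Big(2-\frac1s\Big)\log\log N+O(1).
\end{equation}
The factor $1-1/s$ has a simple explanation. At a small flux $a$, a unit waits at about $Na^s$ stages. This delay matches the diffusive spread $\sqrt N$ when $a=N^{-1/(2s)}$, so about $a\sqrt N=N^{(1-1/s)/2}$ units remain in the competition. The main results are Theorems \ref{th1} (shape of the front), \ref{th2} (law of the first departures), and \ref{th3} (size of the lead for every $s\ge1$).

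The proofs use two classical devices: time reversal \cite{kelly}, and the addition of a unit of lowest priority, or second-class particle, whose connection with current fluctuations is known from \cite{ff,bs}. Together they show that the transient correlation functions are monotone in each stage index. This replaces the local equilibrium estimates of hydrodynamic theory, and it remains effective as the density tends to zero. A self-similar solution of our limiting equation, with initial data that is infinite on a half-line, was constructed by Bidaut-V\'eron and Dao \cite{bvd}. Here we derive such a solution from the queue.

The paper has the following structure. In Section \ref{sec2}, we describe the model and prove the monotonicity property and a variance bound. In Section \ref{sec3}, we derive the deterministic limit of the front. In Section \ref{sec4}, we find the law of the first departures. In Section \ref{sec5}, we apply the results to the fluctuating thresholds of \cite{dbht}, and Section \ref{sec6} contains conclusions. An Appendix collects two estimates for sums of exponential variables.

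\section{Model for the First Departures}\label{sec2}

We consider the model of \cite{dbht} with stages $k=1,2,\dots$; the first $N$ stages are not affected by the others. Let $\sigma_k(t)$ be the number of units at stage $k$, with $\bsigma(0)=0$. Units enter stage $1$ at a constant rate $c_0>0$. We choose the unit of time so that the maximum processing rate is one, and we do not require $c_0<1$. A unit moves from stage $k$ to stage $k+1$ at rate
\[
g_k(\sigma_k)=\min(\sigma_k,s_k)/s_k ,
\]
where the positive integer $s_k$ is the throttling threshold, denoted $\sigma_*^{(k)}$ in \cite{dbht}.

\subsection{Assumptions and Notation}

Let $s=\min_k s_k$, $m_k=\sum_{i\le k}s_i$, and $V_k=\sum_{i\le k}s_i^2$. Throughout the paper we assume that
\begin{equation}\label{ass}
\sup_k s_k<\infty,\qquad \frac{V_k}{k}\to\nu,\qquad \frac{\#\{i\le k: s_i=s\}}{k}\to p>0 .
\end{equation}
This holds for constant thresholds, and almost surely for bounded i.i.d.\ thresholds. We set
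\[
\gamma=s!/s^s,\qquad \theta=\nu\gamma/p .
\]

The proofs also use smaller input rates, so we write $b\in(0,c_0]$ for the input rate. The letter $C$ denotes constants that depend only on $c_0$ and the sequence $(s_k)$. Let $D_k(t)$ be the number of departures from stage $k$ up to time $t$, and let $D_0$ be the arrival process. Define
\[
h_k(t)=\bE[D_k(t)],\qquad j_k(t)=h_k'(t),\qquad w_k(t)=\bE[(\sigma_k(t)-s_k)_+],
\]
all equal to zero for $t<0$. For $k\ge1$ we have $j_k=\bE[g_k(\sigma_k)]$ and $\sigma_k=D_{k-1}-D_k$. Hence
\begin{equation}\label{balance}
h_k+s_kh_k'=h_{k-1}-w_k .
\end{equation}
To close these equations, one has to express the mean number $w_k$ of waiting units in terms of the flux.

\subsection{Stochastic Model as a Priority Queue}

Give each unit independent exponential service requirements, with mean $s_k$ at stage $k$. Let $S_k$ be the sum of the first $k$ requirements of a unit, and let $G_k(t)=\Pr[S_k\le t]$. Fix a priority order that is independent of the requirements. Stage $k$ serves the $s_k$ units of highest priority present, or all of them if there are fewer, and interrupted services are resumed later. By the memoryless property, every such order produces the same Markov chain $\bsigma(t)$. A unit is not affected by units of lower priority, which has three consequences.
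\begin{enumerate}[label=(P\arabic*)]
\item Two systems with different input rates can be coupled so that $\sigma_k(t)$ and $D_k(t)$ are no larger in the one with the smaller rate. To see this, give priority to an independent thinning of the arrivals.
\item The flux $j_k(t)$ is non-decreasing in $t$. To compare times $t$ and $t+r$, give priority to the units that arrive after time $r$.
\item An extra unit can be added with lowest priority. Given the trajectory of the others, it leaves stage $i$ at rate $s_i^{-1}\one\{\sigma_i<s_i\}$. Two copies of it started at different stages can be kept in order by merging them when they meet.
\end{enumerate}

\subsection{Analysis of the Markov Chain}

Let $e_k$ be the state with a single unit, at stage $k$. For a function $\Phi$ of the state, define
\[
R_k\Phi(\balpha)=g_k(\alpha_k)\,\Phi(\balpha-e_k),
\]
which is zero if $\alpha_k=0$. The operators $R_k$ commute and preserve non-negativity.

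\begin{lemma}\label{lem:mono}
For every bounded $\Phi\ge0$ and every $t\ge0$, the quantity $\bE[R_k\Phi(\bsigma(t))]$ is non-increasing in $k$ and is at most $b\,G_k(t)\,\bE[\Phi(\bsigma(t))]$.
\end{lemma}

\begin{proof}
The weights $\pi(\balpha)=\prod_k\prod_{i=1}^{\alpha_k}b/g_k(i)$ satisfy $\pi(\balpha+e_k)g_k(\alpha_k+1)=b\,\pi(\balpha)$. Consider a reversed chain with no input, in which units move from stage $k$ to stage $k-1$ at rate $g_k$ and leave the system from stage $1$. The generators $Q$ and $Q^*$ of the two chains satisfy $\pi(\balpha)Q(\balpha,\bbeta)=\pi(\bbeta)Q^*(\bbeta,\balpha)$ for $\balpha\neq\bbeta$. The total jump rate from any state is larger by $b$ in the original chain. Reversing each path from $0$ to $\balpha$ therefore gives
\[
\Pr[\bsigma(t)=\balpha]=e^{-bt}\pi(\balpha)\phi(\balpha),
\]
where $\phi(\balpha)$ is the probability that the reversed chain started from $\balpha$ is empty at time $t$. It follows that
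\[
\bE[R_k\Phi(\bsigma(t))]=b\,e^{-bt}\sum_{\balpha}\pi(\balpha)\,\phi(\balpha+e_k)\,\Phi(\balpha).
\]
Now apply (P3) to the reversed chain. Given the trajectory of the units of $\balpha$, the probability that an extra unit started at stage $k$ has left by time $t$ is non-increasing in $k$. It is also at most $G_k(t)$. Thus $\phi(\balpha+e_{k+1})\le\phi(\balpha+e_k)\le G_k(t)\phi(\balpha)$.
\end{proof}

Since the operators commute, $\bE[R_{k_1}\cdots R_{k_r}\Phi]$ is non-increasing in each index and is at most $\bE[\Phi]\prod_i bG_{k_i}$. In particular, $j_k=\bE[R_k1]$ is non-increasing in $k$. Here and below we omit a common time argument.

\begin{lemma}\label{lem:w}
If $b\le1/2$, then
\begin{equation}\label{wupper}
w_k\le C(bG_k)^{s_k+1}\quad\text{and}\quad w_k\le\Pr[\sigma_k=s_k+1]+Cb^{s_k+2}.
\end{equation}
If $s_k=s$, then for every $b$ and every $n\ge1$,
\begin{equation}\label{wlower}
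\Big(j_{k+n}-\frac sn\Big)_+\le w_k^{1/(s+1)}\Big(\gamma^{1/(s+1)}+\Pr[\sigma_k\ge1]^{s/(s+1)}\Big).
\end{equation}
\end{lemma}

\begin{proof}
We have $R_k^r\one\{\alpha_k=0\}=g_k(1)\cdots g_k(r)\one\{\alpha_k=r\}$, and the product is bounded below uniformly in $k$ and $r$. Hence $\Pr[\sigma_k=r]\le C(bG_k)^r$, which gives \eqref{wupper}.

Next let $s_k=s$ and $Y=n^{-1}\big(\sum_{i=k+1}^{k+n}g_i(\sigma_i)-s\big)_+$. Suppose that $\Phi\ge0$ depends only on $\alpha_k$. For distinct $i_0,\dots,i_s\in\{k+1,\dots,k+n\}$, Lemma \ref{lem:mono} gives
\[
\bE[R_k^{s+1}\Phi]\ge\bE\big[\Phi\, g_{i_0}(\sigma_{i_0})\cdots g_{i_s}(\sigma_{i_s})\big].
\]
There are at most $n^{s+1}$ such ordered tuples. Since $0\le g_i\le1$, summing over one index at a time shows that the products add up to at least $(nY)^{s+1}$. Therefore $\bE[\Phi Y^{s+1}]\le\bE[R_k^{s+1}\Phi]$. The choices $\Phi=\one\{\alpha_k=0\}$ and $\Phi=1$ give
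\[
\bE[Y^{s+1};\sigma_k=0]\le\gamma w_k\quad\text{and}\quad\bE[Y^{s+1}]\le w_k .
\]
Now split $\bE[Y]$ according to whether $\sigma_k=0$ and apply H\"older's inequality to both parts. This proves \eqref{wlower}, because $\bE[Y]\ge(j_{k+n}-s/n)_+$.
\end{proof}

\begin{lemma}\label{lem:var}
If $k\ge2$ and $|t-m_k|\le\sqrt k\log k$, then $\Var D_k(t)\le Cb\sqrt k\log k$.
\end{lemma}

\begin{proof}
Place an extra unit at stage $i\le k$ at time $r\le t$. Let $q_i(r)$ be the probability that it has left stage $k$ by time $t$, given the whole trajectory of $\bsigma$. Set $q_0=0$, $q_{k+1}=1$, and $d_i=q_{i+1}-q_i$. By (P3), $d_i\ge0$ and
\[
-s_iq_i'=\one\{\sigma_i(r)<s_i\}\,d_i,\qquad q_i(t)=0,\qquad 1\le i\le k .
\]
Let $\bar d_i(\balpha,r)=\bE[d_i(r)\mid\bsigma(r)=\balpha]$, and consider the martingale obtained by conditioning $D_k(t)$ on the history up to time $r$. At an arrival it jumps by $\bar d_0(\bsigma,r)$, and at a departure from stage $i\le k$ it jumps by $\bar d_i(\bsigma-e_i,r)$, where $\bsigma$ is the state before the jump. Lemma \ref{lem:mono} and Jensen's inequality give
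\[
\Var D_k(t)=\int_0^t\bE\Big[b\,\bar d_0^{\,2}+\sum_{i=1}^kR_i(\bar d_i^{\,2})\Big]dr\le b\,\bE\int_0^t\sum_{i=0}^kd_i^2\,dr .
\]
Since $d_i^2=q_{i+1}^2-q_i^2-2q_id_i$, we have
\[
\sum_{i=0}^kd_i^2=1-2\sum_{i=1}^kq_id_i\le1+\frac{d}{dr}\sum_{i=1}^ks_iq_i^2 .
\]
Consequently,
\begin{equation}\label{var}
\Var D_k(t)\le b\Big(t-\sum_{i=1}^ks_i\bE[q_i(0)^2]\Big)\le b\Big(t-m_k+2\sum_{i=1}^ks_i\big(1-\bE[q_i(0)]\big)\Big).
\end{equation}

Let $\delta=\sqrt k\log k$. By Bernstein's inequality and a union bound, with probability at least $1-C/k$ the extra unit and all units that arrive before time $t$ satisfy $|S_l-m_l|\le\delta$ for every $l\le k$. On this event no ordinary unit reaches stage $l$ before time $m_{l-1}-\delta$. An extra unit started at stage $i$ at time $0$ leaves stage $l$ by time $m_l-m_{i-1}+2\delta$, unless it has been interrupted. If $m_{i-1}>3\delta+\sup_ls_l$, it therefore meets no other unit and leaves stage $k$ by time $t$. Thus $\bE[q_i(0)]\ge1-C/k$ for all but $C\delta$ values of $i$, and \eqref{var} completes the proof.
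\end{proof}

\section{Deterministic Limit of the Leading Front}\label{sec3}

In this section we show that the flux at the front has order $k^{-1/(2s)}$ for $s\ge2$, and we identify its profile. For $\lambda>0$, define
\[
\Pi_k(\lambda)=\prod_{i=1}^k(1+\lambda s_i),\qquad \omega_k(\lambda)=\lambda\,\Pi_k(\lambda)\int_0^\infty e^{-\lambda t}j_k(t)\,dt .
\]
Then $\omega_0=b$, and the Laplace transform of \eqref{balance} is
\begin{equation}\label{loss}
\omega_{k-1}(\lambda)-\omega_k(\lambda)=\lambda^2\,\Pi_{k-1}(\lambda)\int_0^\infty e^{-\lambda t}w_k(t)\,dt\ge0 .
\end{equation}
We also use the elementary relations
\begin{equation}\label{Pi}
e^{-\lambda^2V_k/2}\le\Pi_k(\lambda)e^{-\lambda m_k}\le1,\qquad \log\Pi_k(\lambda)=\lambda m_k-\tfrac12\lambda^2V_k+O(k\lambda^3).
\end{equation}

\subsection{Upper Bound for the Flux}

\begin{lemma}\label{lem:apriori}
Let $s\ge1$. For all $b\le c_0$, $k\ge1$, $\lambda>0$, and $t\in\R$,
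\begin{equation}\label{apriori}
\omega_k(\lambda)\le C\Big(\lambda+\frac1{\lambda k}\Big)^{1/s}\quad\text{and}\quad j_k(t)\le\omega_k(\lambda)\,e^{\lambda(t-m_k)+\lambda^2V_k/2}.
\end{equation}
\end{lemma}

\begin{proof}
By (P2), $\omega_k(\lambda)\ge\Pi_k(\lambda)e^{-\lambda t}j_k(t)$, which gives the second inequality. The first is clear for $\lambda>1$, since $\omega_k\le c_0$. For $\lambda\le1$, let
\[
\Omega(\lambda)=\max_{1\le k\le\lambda^{-2}}(\lambda k)^{1/s}\omega_k(\lambda).
\]
Because $\omega_k$ is non-increasing in $k$, it suffices to bound $\Omega$. We have $\Omega\le2c_0$ on $(1/2,1]$, so it is enough to show that $\Omega(\lambda)\le\max(C,\Omega(2\lambda))$ for $\lambda\le1/2$.

Suppose that $\Omega(\lambda)\ge\Omega(2\lambda)$ and that $\Omega(\lambda)$ exceeds a large constant. Let the maximum be attained at $K$, and put $\omega_*=\omega_K(\lambda)$ and $n=\lceil1/\lambda\rceil$. Then $\lambda K\ge(\Omega(\lambda)/c_0)^s$, so $K$ is large and $n\le K/4$. Moreover, $\omega_*\ge\Omega(\lambda)\lambda\ge\Omega(\lambda)/n$.

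Take $k\in(K/2,3K/4]$ with $s_k=s$, and let $i=k+n\le K$. Then $\omega_i(\lambda)\ge\omega_*$. Since $\min(i,\lfloor(2\lambda)^{-2}\rfloor)\ge K/8$, we also have $\omega_i(2\lambda)\le4\omega_*$. By \eqref{Pi}, the function $J(y)=j_i(m_i+y/\lambda)$ satisfies
\[
\int_\R e^{-y}J\,dy\ge\omega_*\quad\text{and}\quad\int_\R e^{-2y}J\,dy\le C\omega_* .
\]
Choose a constant $M$ with $Ce^{-M}\le1/2$. Then $\int_{-M}^\infty e^{-y}J\,dy\ge\omega_*/2$. If $\Omega(\lambda)\ge4se^M$, it follows that $\int_{-M}^\infty e^{-y}(J-s/n)_+\,dy\ge\omega_*/4$. Jensen's inequality now gives
\[
\int_\R e^{-y}(J-s/n)_+^{s+1}\,dy\ge\omega_*^{s+1}/C .
\]
By \eqref{wlower}, $w_k\ge2^{-s-1}(j_i-s/n)_+^{s+1}$, and by \eqref{Pi}, $\Pi_{k-1}(\lambda)e^{-\lambda m_i}\ge1/C$. Hence \eqref{loss} gives $\omega_{k-1}(\lambda)-\omega_k(\lambda)\ge\lambda\omega_*^{s+1}/C$. According to \eqref{ass}, there are at least $pK/5$ such values of $k$. Summing over them,
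\[
\lambda K\omega_*^{s+1}\le C\,\omega_{\lfloor K/2\rfloor}(\lambda)\le3C\omega_*,
\]
where the last step uses the maximality of $K$. Thus $\Omega(\lambda)^s=\lambda K\omega_*^s\le3C$.
\end{proof}

\subsection{Closure at the Front}

From now until the end of Section \ref{sec4}, we assume $s\ge2$. We let $\lambda\to0$ and set $a=(\theta\lambda)^{1/s}$. With a point $(x,y)\in(0,\infty)\times\R$ we associate the stage and time
\[
k=k(x)=\lceil x/(\nu\lambda^2)\rceil,\qquad t=m_k+y/\lambda,
\]
and we define
\[
u^\lambda(x,y)=\frac{j_k(t)}{a},\qquad H^\lambda(x,y)=\frac{\lambda h_k(t)}{a},\qquad W^\lambda(x,y)=\frac{w_k(t)}{\nu\lambda a}.
\]
Then $\partial_yH^\lambda=u^\lambda$. Lemma \ref{lem:apriori}, applied with $\zeta\lambda$ in place of $\lambda$, gives
\begin{equation}\label{ubound}
u^\lambda(x,y)\le C\Big(\zeta+\frac1{\zeta x}\Big)^{1/s}e^{\zeta y+C\zeta^2(x+\lambda^2)}\qquad\text{for every }\zeta>0 .
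\end{equation}
The same bound divided by $\zeta$ holds for $H^\lambda$. These bounds justify the passages to the limit in integrals over $y$ below.

We consider two regimes. For \emph{weak input}, $b=Ba$ with $B\in(0,\infty)$ fixed. For \emph{fixed input}, $b=c_0$, and we label this regime by $B=\infty$. The following lemma is the converse of \eqref{wlower} for weak input.

\begin{lemma}\label{lem:upper}
Let $B<\infty$ and $n=\lfloor\lambda^{-9/10}\rfloor$. At stages with $s_k=s$,
\[
\gamma w_k(t)\le j_{k-n}(t)^{s+1}+o(a^{s+1}),
\]
uniformly for $(x,y)$ in compact subsets of $(0,\infty)\times\R$.
\end{lemma}

\begin{proof}
Let $I=\{k-n,\dots,k-1\}$, $X=\sum_{i\in I}s_ig_i(\sigma_i)$, and $\Sigma=\sum_{i\in I}s_i$. For distinct $i_0,\dots,i_s\in I$, Lemma \ref{lem:mono} gives
\[
\gamma\Pr[\sigma_k=s+1]\le\bE[R_k^{s+1}1]\le\bE[g_{i_0}(\sigma_{i_0})\cdots g_{i_s}(\sigma_{i_s})].
\]
Averaging with weights $s_{i_0}\cdots s_{i_s}$ and using \eqref{wupper}, we obtain
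\[
\gamma w_k\le(1+O(1/n))\,\bE[(X/\Sigma)^{s+1}]+Cb^{s+2}.
\]
Since $s\ge2$, the rate $b$ is at least of order $\lambda^{1/2}$, so $bn\to\infty$. A product of factors $g_i(\sigma_i)$ that involves $r$ distinct stages has mean at most $b^r$. Hence every moment of $X/(bn)$ is bounded. Furthermore, $X=D_{k-n-1}-D_{k-1}-\sum_{i\in I}(\sigma_i-s_i)_+$, so Lemma \ref{lem:var} and \eqref{wupper} give
\[
\bE\big|X-\bE[X]\big|=O\Big(\sqrt{b\lambda^{-1}\log(1/\lambda)}+nb^{s+1}\Big)=o(bn).
\]
It follows that $\bE[(X/\Sigma)^{s+1}]=(\bE[X]/\Sigma)^{s+1}+o(b^{s+1})$. Finally, $\bE[X]/\Sigma\le j_{k-n}$.
\end{proof}

\subsection{Analysis of the Limiting Equation}

\subsubsection{Preliminary background results}

For $B<\infty$, the problem
\begin{equation}\label{burgers}
U_x+(U^{s+1})_y=\tfrac12U_{yy},\qquad U(0,y)=B\,\one\{y>0\},
\end{equation}
has a unique bounded weak solution $U_B$, which is smooth for $x>0$. This is standard parabolic theory \cite{lsu}; uniqueness follows from Duhamel's formula and Gronwall's inequality. The stage variable $x$ plays the role of time. The integrated form of the equation is
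\begin{equation}\label{HJ}
H_x+(H_y)^{s+1}=\tfrac12H_{yy}.
\end{equation}

\subsubsection{Identification of the limit}

\begin{lemma}\label{lem:limit}
In either regime, every sequence $\lambda\to0$ has a subsequence along which $u^\lambda$ converges almost everywhere to a function $u$. Let $H(x,y)=\int_{-\infty}^yu(x,y')\,dy'$. Then
\begin{equation}\label{sub}
H_x+(H_y)^{s+1}\le\tfrac12H_{yy}
\end{equation}
in the sense of distributions on $(0,\infty)\times\R$. If $B<\infty$, then $H$ is a weak solution of \eqref{HJ} with initial data $By_+$, and $u=U_B$.
\end{lemma}

\begin{proof}
By \eqref{Pi}, for fixed $x,\zeta>0$,
\begin{equation}\label{laplace}
\frac{\omega_{k(x)}(\zeta\lambda)}{\zeta a}=(1+o(1))\,e^{-\zeta^2x/2}\int_\R e^{-\zeta y}u^\lambda(x,y)\,dy .
\end{equation}
The left-hand side is locally bounded and non-increasing in $x$. By Helly's theorem, it converges along a subsequence for all $x>0$ and all rational $\zeta>0$. For fixed $x$, the functions $u^\lambda(x,\cdot)$ are monotone and obey \eqref{ubound}, and all their limit points have the same Laplace transform. Hence they converge almost everywhere. In particular, $u^\lambda\to u$ and $H^\lambda\to H$ in $L^1_{\rm loc}$.

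Let $\varphi\in C_c^\infty([0,\infty)\times\R)$. If $B=\infty$, assume that $\varphi$ is non-negative and supported in $x>0$. If $B<\infty$, the bound $j_k\le bG_k$ shows that $u^\lambda\le B$ and that $H^\lambda$ is locally bounded up to $x=0$. The functions $\varphi_k(t)=\varphi(\nu\lambda^2k,\lambda(t-m_k))$ satisfy
\[
\varphi_k=\varphi_{k-1}-s_k\varphi_{k-1}'+\lambda^2\big(\nu\varphi_x+\tfrac12s_k^2\varphi_{yy}\big)+O(\lambda^3).
\]
Multiply \eqref{balance} by $\lambda^2\varphi_{k-1}/a$, integrate by parts in $t$, and sum over $k$. The result is
\begin{equation}\label{weak}
\frac ba\int y_+\varphi(0,y)\,dy+\iint H^\lambda\Big(\varphi_x+\frac{s_{k(x)}^2}{2\nu}\varphi_{yy}\Big)=\iint W^\lambda\varphi^\lambda+o(1),
\end{equation}
where $\varphi^\lambda(x,y)=\varphi_{k-1}(t)$ converges uniformly to $\varphi$.

Let $\chi^\lambda(x)=p^{-1}\one\{s_{k(x)}=s\}$. By \eqref{ass}, both $\chi^\lambda$ and $s_{k(x)}^2/\nu$ converge to $1$ weak-$*$ in $L^\infty$. With $n$ as in Lemma \ref{lem:upper}, let $u^\lambda_\pm(x,y)=j_{k\pm n}(t)/a$. These functions are obtained by composing $u^\lambda$ with the maps
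\[
(x,y)\mapsto\big(x\pm\nu\lambda^2n,\;y-\lambda(m_{k\pm n}-m_k)\big),
\]
which preserve area and converge uniformly to the identity. Hence $u^\lambda_\pm$ are locally bounded and converge to $u$ in $L^1_{\rm loc}$.

We have $1/n=o(a)$, $\nu\lambda\gamma=pa^s$, and, locally, $\Pr[\sigma_k\ge1]\le s_kj_k=O(a)$. Therefore \eqref{wlower} gives, locally uniformly,
\[
W^\lambda\ge\chi^\lambda\,(u_+^\lambda)^{s+1}-o(1).
\]
Inserting this into \eqref{weak} proves \eqref{sub}. If $B<\infty$, then \eqref{wupper} shows that $W^\lambda$ is bounded, and that it is $O(a)$ at stages with $s_k>s$. Lemma \ref{lem:upper} then gives $W^\lambda\le\chi^\lambda(u_-^\lambda)^{s+1}+o(1)$ locally uniformly. So the right-hand side of \eqref{weak} converges to $\iint u^{s+1}\varphi$, which is the claim for $H$. Replacing $\varphi$ by $\varphi_y$ shows that $u$ is a bounded weak solution of \eqref{burgers}.
\end{proof}

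Let $H_B(x,y)=\int_{-\infty}^yU_B(x,y')\,dy'$. By Lemma \ref{lem:limit}, $H_B$ solves \eqref{HJ}, and it is smooth for $x>0$ because $U_B$ is. By Duhamel's formula, it differs by at most $xB^{s+1}$ from the solution of the heat equation with data $By_+$. Thus it is continuous up to $x=0$.

The functions $U_B$ increase with $B$ by (P1), and they inherit \eqref{ubound} uniformly in $B$. Hence $U_\infty=\lim_{B\to\infty}U_B$ and $H_\infty=\lim_{B\to\infty}H_B$ are finite, and $H_\infty$ is a weak solution of \eqref{HJ} for $x>0$. Uniqueness for \eqref{burgers} gives $r^{1/s}U_B(r^2x,ry)=U_{r^{1/s}B}(x,y)$ for $r>0$. Therefore
\begin{equation}\label{F}
H_\infty(x,y)=x^{(s-1)/(2s)}F(y/\sqrt x),\qquad F(\xi)=\lim_{B\to\infty}H_B(1,\xi).
\end{equation}
The function $F$ depends only on $s$. It is convex and satisfies
\begin{equation}\label{ODE}
F''+\xi F'-\Big(1-\frac1s\Big)F=2(F')^{s+1}
\end{equation}
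in the sense of distributions, so it is smooth. It is non-negative and not identically zero, so it is positive by uniqueness for \eqref{ODE}. Since $F(-\infty)=0$, convexity gives $F'>0$.

\begin{proposition}\label{prop:front}
For every $B\in(0,\infty]$, $x>0$, and $y\in\R$,
\[
u^\lambda(x,y)\to U_B(x,y)\quad\text{and}\quad\bE\big|\lambda D_k(t)/a-H_B(x,y)\big|\to0 .
\]
\end{proposition}

\begin{proof}
We first show that every limit $u$ in Lemma \ref{lem:limit} equals $U_\infty$ when $B=\infty$. By (P1), $u\ge U_\infty$ almost everywhere, so it suffices to prove $H\le H_\infty$.

Fix $\delta>0$. By \eqref{ubound} with $\zeta=x^{-1/2}$, there is an $\varepsilon\in(0,\delta)$ such that $H\le\delta$ for $x\le2\varepsilon$ and $y\le-\delta$. Let $\tilde H$ be a mollification of $H$ with radius less than $\varepsilon/2$. By Jensen's inequality, $\tilde H$ satisfies \eqref{sub} pointwise for $x\ge\varepsilon$. For $B'<\infty$, let
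\[
\Psi(x,y)=H_{B'}(x-\varepsilon,y+3\delta)+\delta(1+x)+\delta e^{y+x/2}.
\]
The last term solves the heat equation and increases in $y$. Hence $\Psi_x+(\Psi_y)^{s+1}\ge\frac12\Psi_{yy}+\delta$ for $x>\varepsilon$.

By \eqref{ubound} with $\zeta=1/2$, we have $\tilde H<\Psi$ for large $|y|$, uniformly in $B'$ and for $x$ in bounded subsets of $[\varepsilon,\infty)$. On the line $x=\varepsilon$, we have $\tilde H\le\delta<\Psi$ for $y\le-2\delta$, and $\Psi\ge B'\delta$ for $y\ge-2\delta$. So $\tilde H<\Psi$ on this whole line if $B'$ is large. At a point of contact with the smallest value of $x$, we would have
\[
\tilde H_y=\Psi_y,\qquad\tilde H_{yy}\le\Psi_{yy},\qquad\tilde H_x\ge\Psi_x,
\]
which contradicts the two differential inequalities. Thus $\tilde H<\Psi$ for all $x\ge\varepsilon$. Bounding $H_{B'}$ by $H_\infty$, removing the mollification, and letting $\delta\to0$ gives $H\le H_\infty$ almost everywhere.

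For every $B\in(0,\infty]$, any subsequential limit of the left-hand side of \eqref{laplace} now agrees for almost every $x$ with the continuous function $e^{-\zeta^2x/2}\int e^{-\zeta y}U_B(x,y)\,dy$. Since the limit is monotone in $x$, they agree for every $x$. As $u^\lambda(x,\cdot)$ is monotone and $U_B(x,\cdot)$ is continuous, we obtain $u^\lambda\to U_B$ and $H^\lambda\to H_B$ at every point.

For $B<\infty$, Lemma \ref{lem:var} gives $\Var(\lambda D_k(t)/a)=O(\lambda a^{-1}\log(1/\lambda))\to0$, which proves the second claim. By (P1), the rescaled count for fixed input dominates the one for weak input $B'$. The mean of their difference tends to $H_\infty(x,y)-H_{B'}(x,y)$, and letting $B'\to\infty$ completes the proof.
\end{proof}

Taking $B=\infty$, $\lambda=(\nu N)^{-1/2}$, and $x=1$, we obtain the first main result.

\begin{theorem}\label{th1}
Assume \eqref{ass} with $s\ge2$, and let $F$ be the solution \eqref{F} of \eqref{ODE}. For every constant input rate $c_0>0$, every $\xi\in\R$, and $t=m_N+\xi\sqrt{\nu N}$, the initially empty system satisfies, as $N\to\infty$,
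\[
\frac{j_N(t)}{\theta^{1/s}(\nu N)^{-1/(2s)}}\to F'(\xi)\qquad\text{and}\qquad\frac{D_N(t)}{\theta^{1/s}(\nu N)^{(s-1)/(2s)}}\to F(\xi)\quad\text{in }L^1 .
\]
\end{theorem}

\begin{remark}
For $c_0\le1$, the mean-field closure $\bE[g_k(\sigma_k)]\approx g_k(\bE[\sigma_k])$ stays in the linear range of $g_k$ and predicts the flux $c_0G_N(t)$. At the front, this is too large by a factor of order $N^{1/(2s)}$. This quantifies the failure of that closure observed numerically in \cite{dbht}.
\end{remark}

\section{First Departure Times}\label{sec4}

The first departure lies about $\sqrt{\log N}$ front widths ahead of the front, so it is outside the range of Theorem \ref{th1}. We show that the earliest units separate from the front after about $N/\log N$ stages and are essentially free afterwards. Their number is determined by the quantities
\[
A_B(x)=e^{-x/2}\int_\R e^{-y}U_B(x,y)\,dy=e^{-x/2}\int_\R e^{-y}H_B(x,y)\,dy,\qquad B\in(0,\infty].
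\]

\begin{lemma}\label{lem:A}
The functions $A_\infty$ and $A_\infty-A_B$ are non-negative and non-increasing. The constant
\[
A=\lim_{x\to\infty}A_\infty(x)
\]
is positive and finite, and it depends only on $s$.
\end{lemma}

\begin{proof}
By \eqref{laplace}, $A_B(x)=\lim_{\lambda\to0}\omega_{k(x)}(\lambda)/a$. The first statement follows from \eqref{loss}, because $j_k$ and $w_k$ increase with the input rate. For weak input, \eqref{wupper} gives $w_k\le Cb^{s+1}G_k^2$. By \eqref{loss} and Proposition \ref{prop:app}(i) in the Appendix,
\[
b-\omega_k(\lambda)\le C\lambda b^{s+1}\sum_{i\ge1}e^{-\lambda^2i/20}\le CB^{s+1}a .
\]
Hence $A\ge B-CB^{s+1}$, which is positive for small $B$.
\end{proof}

Let $L_N$ be the unique positive solution of
\begin{equation}\label{LN}
A\,\theta^{1/s}\,V_N^{(s-1)/(2s)}\,L_N^{1/s-2}\,e^{-L_N^2/2}=\sqrt{2\pi}.
\end{equation}
Taking logarithms gives \eqref{Lexp}.

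\begin{theorem}\label{th2}
Assume \eqref{ass} with $s\ge2$, and let the system be initially empty with any constant input rate $c_0>0$. Set
\[
t_z=m_N-L_N\sqrt{V_N}+z\sqrt{V_N}/L_N,\qquad z\in\R .
\]
As $N\to\infty$, the finite-dimensional distributions of $z\mapsto D_N(t_z)$ converge to those of the counting function of a Poisson process on $\R$ with intensity $e^z\,dz$. In particular, $\Pr[T_N>t_z]\to\exp(-e^z)$.
\end{theorem}

\begin{proof}
We use the scaling of Section \ref{sec3} with $\lambda=L_N/\sqrt{V_N}$, and we write $\Pi_k=\Pi_k(\lambda)$. By \eqref{Pi}, $e^{\lambda t_z}/\Pi_N=e^{z-L_N^2/2+o(1)}$. Therefore \eqref{LN} implies
\begin{equation}\label{norm}
\frac{e^{\lambda t_z}}{\Pi_N}\cdot\frac{a}{\lambda^2\sqrt{2\pi V_N}}\to\frac{e^z}{A}.
\end{equation}
Fix $x>0$ and let $n=k(x)$, so that $n=O(N/\log N)$. For $k<N$, let $f_k$ be the density of $S_N-S_k$. Then
\begin{equation}\label{tilt}
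f_k(r)=e^{\lambda r}\,\frac{\Pi_k}{\Pi_N}\,\tilde f_k(r),
\end{equation}
where $\tilde f_k$ is the density of a sum of independent exponential variables with means $s_i/(1+\lambda s_i)$, $k<i\le N$. Solving \eqref{balance} stage by stage gives
\begin{equation}\label{duhamel}
h_N=f_n*h_n-\sum_{k=n+1}^Nf_{k-1}*w_k .
\end{equation}
Let $D^*(t)$ count the units that would leave stage $N$ by time $t$ if they never had to wait after stage $n$. Then $D_N\le D^*$. Given the departures from stage $n$, the units contribute independently to $D^*$, and the conditional mean of $D^*(t_z)$ is $\Lambda_z=(f_n*D_n)(t_z)$. We proceed in three steps.

\medskip\noindent{\bf Step 1: Poisson limit for $D^*$.} By \eqref{tilt},
\[
\Lambda_z=\frac{e^{\lambda t_z}}{\Pi_N}\,\frac{a}{\lambda^2}\;\Pi_ne^{-\lambda m_n}\int_\R e^{-y}\,\frac{\lambda D_n(m_n+y/\lambda)}{a}\,\tilde f_n(t_z-m_n-y/\lambda)\,dy .
\]
The density $\tilde f_n$ has mean $m_N-m_n-\lambda(V_N-V_n)+O(\lambda^2N)$ and variance $(1+o(1))V_N$. For fixed $y$, its argument differs from this mean by $O(1/\lambda)=o(\sqrt N)$. By Proposition \ref{prop:app}(ii), $\sqrt{2\pi V_N}\,\tilde f_n$ is bounded and tends to $1$ at this argument. Also, $\Pi_ne^{-\lambda m_n}\to e^{-x/2}$. Proposition \ref{prop:front}, \eqref{ubound}, and \eqref{norm} now give
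\begin{equation}\label{Lambda}
\Lambda_z\to e^zA_B(x)/A\quad\text{in }L^1,\qquad B\in(0,\infty].
\end{equation}

By \eqref{ubound} with $\zeta=2$ and $y=-L_N^2/2$, the mean number of departures from stage $n$ before time $m_n-\frac12L_N\sqrt{V_N}$ is $O(a\lambda^{-1}e^{-L_N^2})$. This tends to zero by \eqref{Lexp}. If there is no such departure, Chebyshev's inequality shows that each unit is counted in $D^*(t_z)$ with conditional probability $O(L_N^{-2})$. The Poisson limit theorem for independent rare events therefore applies conditionally. It shows that the finite-dimensional distributions of $D^*(t_z)$ converge to those of a Poisson process with intensity $A^{-1}A_B(x)e^z\,dz$.

\medskip\noindent{\bf Step 2: Waiting after stage $n$.} Let $B<\infty$. By \eqref{duhamel}, \eqref{tilt}, and \eqref{wupper},
\[
\bE[D^*(t_z)-D_N(t_z)]\le Cb^{s+1}\frac{e^{\lambda t_z}}{\Pi_N}\sum_{k=n+1}^N\int\Pi_ke^{-\lambda r}G_k(r)^2\,\tilde f_{k-1}(t_z-r)\,dr .
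\]
By \eqref{norm}, the factor in front of the sum is at most $Ce^zB^{s+1}\lambda^3\sqrt N$ for large $N$. For $k\le N/2$, both parts of Proposition \ref{prop:app} bound the integral by $CN^{-1/2}\lambda^{-1}e^{-\lambda^2k/20}$. These terms contribute at most $Ce^zB^{s+1}e^{-x/(20\nu)}$. For $k>N/2$, the integral is at most $e^{-\lambda^2N/40}$, because $\tilde f_{k-1}$ is a probability density. These terms contribute $O((\lambda^2N)^{3/2}e^{-\lambda^2N/40})$, which tends to zero. Thus
\begin{equation}\label{late}
\limsup_{N\to\infty}\bE[D^*(t_z)-D_N(t_z)]\le Ce^zB^{s+1}e^{-x/(20\nu)} .
\end{equation}

\medskip\noindent{\bf Step 3: Fixed input.} Couple the systems with input rates $c_0$ and $b=Ba$ as in (P1), and indicate the rate by a superscript. Both $D_N^{c_0}$ and $D^{*,b}$ dominate $D_N^b$, and $h_N^{c_0}(t_z)\le\bE[\Lambda_z^{c_0}]$. Hence
\[
\bE\big|D_N^{c_0}(t_z)-D^{*,b}(t_z)\big|\le\bE[\Lambda_z^{c_0}]-\bE[\Lambda_z^b]+2\,\bE[D^{*,b}(t_z)-D_N^b(t_z)].
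\]
By \eqref{Lambda}, \eqref{late}, and Lemma \ref{lem:A}, for $x\ge1$ the upper limit of this expression is at most
\[
e^z\Big(\frac{A_\infty(1)-A_B(1)}{A}+CB^{s+1}e^{-x/(20\nu)}\Big).
\]
Moreover, $|A_B(x)-A|\le A_\infty(1)-A_B(1)+A_\infty(x)-A$. Both bounds become arbitrarily small if we first choose $B$ large and then $x$ large. The theorem now follows from Step 1, applied to $D^{*,b}$.
\end{proof}

\section{Fluctuating Throttling Parameter}\label{sec5}

We now include the case of single-server stages and compare different choices of thresholds.

\begin{theorem}\label{th3}
Assume \eqref{ass} with any $s\ge1$, and let the system be initially empty with constant input rate $c_0>0$. Then
\[
\frac{m_N-T_N}{\sqrt{N\log N}}\to\sqrt{\Big(1-\frac1s\Big)\nu}\qquad\text{in probability.}
\]
If $s=1$, the sequence $(T_N-m_N)/\sqrt N$ is tight.
\end{theorem}

\begin{proof}
For $s\ge2$, this follows from Theorem \ref{th2} and \eqref{Lexp}. For $s=1$, take $\lambda=N^{-1/2}$ in \eqref{apriori} and integrate in time. This gives
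\[
\Pr[T_N\le m_N-y\sqrt N]\le h_N(m_N-y\sqrt N)\le Ce^{-y}.
\]
For the opposite bound, give highest priority to the first unit that arrives. Then $T_N$ is at most its arrival time plus its total service requirement, which has mean $m_N$ and variance $V_N$.
\end{proof}

Three choices of thresholds with mean $5$ are compared in \cite{dbht}. In the two random cases, the thresholds are sampled independently and then held fixed. By the law of the iterated logarithm, $m_N=5N+o(\sqrt{N\log N})$ for almost every sample. For constant input, Theorem \ref{th3} gives the following limits.
\begin{center}
\begin{tabular}{llccc}
\hline
thresholds & probabilities & $s$ & $\nu$ & limit of $(5N-T_N)/\sqrt{N\log N}$\\
\hline
$5$ & $1$ & $5$ & $25$ & $\sqrt{20}$\\
$4,5,6$ & $0.3,\,0.4,\,0.3$ & $4$ & $25.6$ & $\sqrt{19.2}$\\
$1,2,6,8$ & $0.2,\,0.2,\,0.2,\,0.4$ & $1$ & $33.8$ & $0$\\
\hline
\end{tabular}
\end{center}
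The tip of the front has speed $1/5$ in all three cases, as the simulations in \cite{dbht} suggest. The correction, however, is not determined by the mean threshold. The third system has the most variable service times, which would give it the largest lead if the units were independent. Its single-server stages remove the term of order $\sqrt{N\log N}$ entirely.

\section{Conclusions}\label{sec6}

Under assumption \eqref{ass} with $s\ge2$, we have found the shape of the leading front and the law of the first departures for an initially empty series of multi-server queues with constant input. Neither depends on the input rate. The exponents are set by the smallest threshold, however small its positive frequency, and the frequency enters only through the constant $\theta$. At the front, the moment equations are closed, in the sense of weak limits, by $w_k\approx j_k^{s+1}/\gamma$ at the stages with the smallest threshold and $w_k\approx0$ at the others.

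We have not obtained a rate of convergence or a closed form for the constant $A$, and for $s=1$ we have proved only tightness. The time reversal in Lemma \ref{lem:mono} uses a constant input rate, so time-dependent input would require further arguments.

\appendix
\section{Appendix}

\begin{proposition}\label{prop:app}
Suppose that $\lambda\sup_is_i\le1/2$.
\begin{enumerate}[label=(\roman*)]
\item The function $r\mapsto\Pi_k(\lambda)e^{-\lambda r}G_k(r)^2$ is bounded by $e^{-\lambda^2k/20}$, and its integral is at most $C\lambda^{-1}e^{-\lambda^2k/20}$.
\item Let $k\le N/2$, and let the density $\tilde f_k$ in \eqref{tilt} have mean $\mu$ and variance $\tau^2$. As $N\to\infty$,
\[
\tau\tilde f_k(\mu+\tau\xi)\to e^{-\xi^2/2}/\sqrt{2\pi},
\]
uniformly in $\xi$, $k$, and $\lambda$. In particular, $\tilde f_k\le C/\sqrt N$ for large $N$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Since $\log(1+x)\le x-x^2/3$ on $[0,1/2]$, we have $\Pi_k(\lambda)\le e^{\lambda m_k-\lambda^2V_k/3}$. For $r=m_k+y$ with $y\ge0$, the function is therefore at most $e^{-\lambda^2V_k/3-\lambda y}$. For $r=m_k-y$, Chernoff's inequality and \eqref{Pi} give $G_k(r)\le e^{-y^2/(2V_k)}$, so the function is at most
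\[
\exp\Big(-\frac{\lambda^2V_k}{3}+\lambda y-\frac{y^2}{V_k}\Big)=\exp\Big(-\frac{\lambda^2V_k}{12}-\frac{(y-\lambda V_k/2)^2}{V_k}\Big).
\]
Its supremum is thus at most $e^{-\lambda^2V_k/12}$, and its integral is at most $\lambda^{-1}(1+\lambda\sqrt{\pi V_k})e^{-\lambda^2V_k/12}$. The claims follow, since $V_k\ge k$.

(ii) The summands have means in $[1/2,\sup_is_i]$, so $\tau^2$ is of order $N$. By Lyapunov's theorem, the characteristic function of the standardized sum converges pointwise to that of a standard Gaussian, along any choice of $k$ and $\lambda$. Its modulus at $\eta$ is at most $(1+\eta^2/(CN))^{-N/4}$, which is bounded by $(1+\eta^2/(4C))^{-1}$ for $N\ge4$. Fourier inversion and dominated convergence complete the proof.
\end{proof}

\end{document}
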